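# A SHORT PROOF OF DEVROYE'S GLOBAL COST BOUND FOR DENSITIES WITH BOUNDED SPECTRUM

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density whose characteristic function vanishes outside a known bounded interval. Devroye showed that, given a bound on the $k$th absolute moment for some integer $k\ge3$, one can generate $n$ iid variates from $f$ with $O(n^{1/(k-1)})$ expected evaluations of $f$. We give a short proof of his theorem that needs neither derivatives of $f$ nor cancellation in Nyquist's series. If evaluations off the sampling grid are allowed, the same proof gives $O(n^{1/k})$ for every integer $k\ge2$. A second generator stays on a grid strictly finer than Nyquist's and has expected cost $o(n^{1/k})$ for every real $k\ge1$. It requires the $k$th absolute moment to be finite, but needs no bound on it.

## 1. Global cost.

A density $f$ is available through a black box, and we want an exact iid sample $X_1,\dots,X_n$ from it. The *global cost* of a generator is its total number of calls to the box. Real arithmetic and uniform random variates are free. We assume that the characteristic function $\phi$ of $f$ vanishes outside $[-a,a]$, and we take the continuous version of $f$. We write $\mu_k=\int|x|^kf(x)\,dx$.

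Devroye (1989) combined the series method (Devroye 1981) with Nyquist's expansion of $f$ on the grid $\{j\pi/b\}$, where $b>a$. Since grid values can be stored, the cost is governed by the longest partial sum that is ever needed. His main result, Theorem 4 of that paper, bounds the expected cost by $O(n^{1/(k-1)})$. We know of no other proof of it.

Most of his argument concerns the remainder of the series. Consecutive terms are paired to exploit their alternating signs (his §4.5). This brings in a tail integral of $|f'|$, which calls for a weighted bound on $f'$ (his Theorem 3) and then a four-term error estimate (his §4.7). We show that all of this can be omitted. The cost analysis only uses the order of the remainder after $m$ terms on the central half of the grid. That order is $m^{-k}$, and the triangle inequality already gives it. A single change of variable then bounds the probability that $m$ terms do not suffice.

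The complete proof is in §§2.1–2.3. From Devroye's paper we keep the algorithm, the dominating curve, the cut at half the grid length and the truncation of the maximum, and we prove what we need about each. Direct remainder estimates under decay conditions are familiar in sampling theory (see e.g. Butzer, Engels and Scheben 1982), and we claim no novelty for inequality (3) by itself. The improved rates in §§2.4 and 3 are not needed for the proof.

Multiplying the variates by $b/\pi$ moves the grid to the integers and only changes constants. *We therefore assume throughout that $a<b=\pi$.* We quote only Fourier inversion, Parseval's identity, the rejection principle and Wald's equation. The last is used in this form: if $N$ is a stopping time for a sequence of iid trials, and $Z_i\ge0$ is a fixed function of the $i$th trial, then $E\sum_{i\le N}Z_i=E(N)E(Z_1)$.

## 2. First generator: The series method.

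### 2.1. *Nyquist's series and its tail.*

Put $S(x)=\sin(\pi x)/(\pi x)$, with $S(0)=1$. By inversion,

$$f(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(t)e^{-itx}\,dt .$$

Thus the Fourier coefficients of $\phi$ on $[-\pi,\pi]$ are the numbers $f(j)$. Those of $e^{itx}$ are the numbers $S(x-j)$. Parseval's identity for these two functions is Nyquist's series:

$$f(x)=\sum_{j=-\infty}^{\infty}f(j)S(x-j). \tag{1}$$

We denote the sum over $|j|\le m$ by $f_m(x)$.

Let $k\ge2$ be an integer with $\mu_k<\infty$. The Fourier transform of $x^kf(x)$ is $i^{-k}\phi^{(k)}$, which is bounded by $\mu_k$ and vanishes outside $[-a,a]$. Inverting this transform, and $\phi$ itself, shows that

$$f(x)\le G(x)\triangleq\min\left(c_0,\;c_k|x|^{-k}\right) \tag{2}$$

with $c_0=a/\pi$ and $c_k=a\mu_k/\pi$. In what follows, $c_0$ and $c_k$ may be any constants for which (2) holds. In particular, an upper bound for $\mu_k$ can be used.

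If $m\ge1$, $|x|\le m/2$ and $|j|>m$, then $|S(x-j)|\le 2/(\pi m)\le 1/m$. Hence

$$|f(x)-f_m(x)|\le\frac1m\sum_{|j|>m}f(j)\le\frac{2c_k}{m}\int_m^\infty\frac{du}{u^k}\le 2c_km^{-k},\qquad |x|\le m/2. \tag{3}$$

### 2.2. *The algorithm.*

The method uses a dominating curve $G$ of area $c$ and thresholds $W_m(x)\in[0,\infty]$. Each grid value $f(j)$ is computed when first needed and then stored.

**The series method.**

```
REPEAT
    Generate (X,T) uniformly in the region under G.
    m ← 1
    WHILE |T − f_m(X)| < W_m(X) DO m ← m + 1
UNTIL T < f_m(X)
RETURN X
```

We call one pass through the outer loop a *trial*, and we let $J$ be the final value of $m$ in a trial. Our only requirement for the cost bound is that, for some constant $A$,

$$W_m(x)\le Am^{-k}\qquad\text{for } m\ge1,\ |x|\le m/2. \tag{4}$$

Devroye's thresholds satisfy (4). For $|x|<m+1$ they have the form

$$(m+1)^{1-k}\sum_{\pm}\left(\frac{A_1}{m+1\pm x}+\frac{A_2}{(m+1\pm x)^2}\right)$$

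with positive constants $A_1,A_2$, so $A=4(A_1+A_2)$ will do. We need no other property of his formula. For an exact generator, (3) suggests the simpler choice

$$W_m(x)=2c_km^{-k}\ \text{ if }|x|\le m/2,\qquad W_m(x)=\infty\ \text{ otherwise}. \tag{5}$$

### 2.3. *Analysis of performance.*

Devroye's theorem is stated in terms of

$$Q_n\triangleq cn\,(2E(J)+1),\qquad R_n\triangleq\inf_{\alpha\ge0}\left(1+2\alpha+2cn\,E\big(J1_{[J>\alpha]}\big)\right).$$

Parts A and B below contain his Theorem 4. Part C turns it into a statement about an exact generator.

THEOREM 1. *Let $f$ be a density whose characteristic function vanishes outside $[-a,a]$, where $a<\pi$.*

A. *For any dominating curve and thresholds, $R_n\le Q_n$. If $E(J)<\infty$, then $R_n=o(n)$.*

B. *Let $k\ge3$ be an integer with $\mu_k<\infty$. If $G$ is as in (2) and the thresholds satisfy (4), then $R_n=O(n^{1/(k-1)})$.*

C. *Let $k\ge2$ be an integer with $\mu_k<\infty$, and let $G$ be as in (2). If the thresholds satisfy (4) and $W_m\ge|f-f_m|$, as those in (5) do, then the method halts with probability one and returns iid variates with density $f$. Its expected global cost is at most $R_n$.*

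PROOF OF THEOREM 1. For A, take $\alpha=0$ and note that $cn\ge1$. This gives $R_n\le Q_n$. Also, $\limsup R_n/n\le2cE(J1_{[J>\alpha]})$ for every $\alpha$, and the right side tends to $0$ as $\alpha\to\infty$ when $E(J)<\infty$.

Now assume (2) and (4) with $k\ge2$, and put $B=A+2^kc_k$. We claim that

$$J>m\quad\text{implies}\quad|T-f(X)|\le Bm^{-k}.$$

If $|X|\le m/2$, then $|T-f_m(X)|<W_m(X)$, and the claim follows from (3) and (4). If $|X|>m/2$, then $T$ and $f(X)$ both lie in $[0,G(X)]$, and $G(X)\le2^kc_km^{-k}$.

So an undecided point lies both under $G$ and in a strip of height $2Bm^{-k}$ around the graph of $f$. Computing the area with the substitution $x=my$, we obtain

$$P(J>m)\le\frac1c\int\min\left(2Bm^{-k},\,c_k|x|^{-k}\right)dx=Km^{1-k}, \tag{6}$$

where $K=c^{-1}\int\min(2B,c_k|y|^{-k})\,dy<\infty$.

For B, let $k\ge3$ and $\alpha=\lceil n^{1/(k-1)}\rceil$. By (6),

$$E\big(J1_{[J>\alpha]}\big)=\alpha P(J>\alpha)+\sum_{m\ge\alpha}P(J>m)\le3K\alpha^{2-k}.$$

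Since $n\le\alpha^{k-1}$, we conclude that $R_n\le1+(2+6cK)\alpha=O(n^{1/(k-1)})$.

For C, (6) shows that $J<\infty$ almost surely. When the inner loop ends, $|T-f_J(X)|\ge|f(X)-f_J(X)|$. Outside the null event $T=f(X)$, the trial therefore accepts precisely when $T<f(X)$. This is the ordinary rejection method, so the output is exact, and the number $N$ of trials for $n$ variates has mean $cn$. With $J_i$ denoting the value of $J$ in trial $i$, the global cost is

$$1+2\max_{i\le N}J_i\le1+2\alpha+2\sum_{i\le N}J_i1_{[J_i>\alpha]}$$

for every $\alpha\ge0$. By Wald's equation, its mean is at most $R_n$. ■

### 2.4. *Cutting the series short.*

A long series is a wasteful way to settle one trial, because a single evaluation of $f$ would also settle it. This is the squeeze principle (Marsaglia 1977), which Devroye (1989, §§2–3) applied to Lipschitz and monotone densities. Here it improves the exponent.

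COROLLARY 1. *Under the conditions of Theorem 1C, there is an exact generator with expected global cost $O(n^{1/k})$. It may evaluate $f$ off the grid, and it need not know $n$ in advance.*

PROOF OF COROLLARY 1. While generating $X_l$, do not let $m$ exceed $m_l=\lceil l^{1/k}\rceil$. If a trial is still undecided at that level, evaluate $f(X)$ and accept when $T<f(X)$. By Wald's equation and (6), the expected number of these direct evaluations for $X_l$ is $cP(J>m_l)\le cKl^{1/k-1}$. Summing over $l\le n$ and adding the stored grid values gives at most $cKk\,n^{1/k}+2\lceil n^{1/k}\rceil+1$. ■

## 3. Second generator: A dominating curve built from the grid.

The curve (2) requires a numerical moment bound. Its tail mass beyond $m$ is also of order $m^{1-k}$, while that of $f$ is $O(m^{-k})$. Both drawbacks disappear if the proposals are drawn from the grid values themselves.

The ingredients are known. Rapidly decreasing kernels for oversampled functions go back to Helms and Thomas (1962). The moment estimate below is a weighted form of the inequality of Plancherel and Pólya (1937). That the grid values form a probability distribution is part of Widrow's (1956) theory of quantization, and rejection for signed mixtures is found in Bignami and de Matteis (1971). The closest generator known to us is that of De la Fuente, Singh and Ballé (2025), who credit Olofsson (2023). For band-limited densities on the circle, they draw a grid point and add noise to obtain approximate samples. We work on the line and add an exact acceptance test.

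### 3.1. *The grid distribution.*

Fix a real $k\ge1$ with $\mu_k<\infty$, and put $s=\lfloor k\rfloor+2$ and $\delta=(\pi-a)/2$. Let $\psi$ be the indicator of $[-a-\delta,a+\delta]$ convolved with $s$ uniform densities on $[-\delta/s,\delta/s]$. Then $\psi=1$ on $[-a,a]$ and $\psi=0$ outside $[-\pi,\pi]$. Its inverse Fourier transform is

$$L(x)=\frac{\sin((a+\delta)x)}{\pi x}\left(\frac{\sin(\delta x/s)}{\delta x/s}\right)^s,\qquad |L(x)|\le w(x)\triangleq\min\left(1,|\delta x/s|^{-s}\right).$$

LEMMA 1. *We have $f(x)=\sum_jf(j)L(x-j)$ and $\sum_jf(j)=1$. Moreover, $\sum_j|j|^kf(j)\le C(1+\mu_k)$, where $C$ depends only on $a$ and $k$.*

PROOF OF LEMMA 1. Since $\phi\psi=\phi$, the series is obtained as in (1), with $\psi(t)e^{itx}$ in place of $e^{itx}$. For the same reason, $f=f*L$. Using $1+|j|\le(1+|y|)(1+|j-y|)$, we get

$$\sum_j(1+|j|)^kf(j)\le\int(1+|y|)^kf(y)\,dy\;\cdot\;\sup_y\sum_j(1+|j-y|)^kw(j-y).$$

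The supremum is finite because $s>k+1$, which proves the moment bound. We may now integrate the series term by term. As $\int L=\psi(0)=1$, this gives $\sum_jf(j)=1$. ■

### 3.2. *The algorithm.*

By Lemma 1, $f$ is dominated by $H(x)=\sum_jf(j)w(x-j)$. In this section $c$ denotes the area $\int H=\int w$. The lemma also shows that the mass outside the table can be computed from the table:

$$r_m\triangleq\sum_{|j|>m}f(j)=1-\sum_{|j|\le m}f(j).$$

For given $X$ and $U$, put

$$D_m=\sum_{|j|\le m}f(j)\big(L(X-j)-Uw(X-j)\big).$$

**The series method with proposals from the grid.**

```
REPEAT
    Generate I with P(I = j) = f(j), by sequential search
        in the order 0, 1, −1, 2, −2, ...
    Independently generate Y with density w/c, and U uniform on [0,1].
    X ← I + Y
    m ← max(|I|, ⌈|X|⌉)
    WHILE |D_m| ≤ 2 r_m w(m − |X|) DO m ← m + 1
UNTIL D_m > 0
RETURN X
```

Grid values are stored as before. The algorithm uses neither $n$ nor a bound on $\mu_k$.

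### 3.3. *Analysis of performance.*

THEOREM 2. *Let $f$ be a density whose characteristic function vanishes outside $[-a,a]$, where $a<\pi$, and let $\mu_k<\infty$ for some real $k\ge1$. The generator of §3.2 halts with probability one and is exact. Its expected global cost is at most $C'n^{1/k}$, where $C'$ depends only on $a$, $k$ and an upper bound for $\mu_k$. For each fixed $f$, the expected global cost is $o(n^{1/k})$.*

PROOF OF THEOREM 2. The variate $X$ has density $H/c$. With $T=UH(X)$, the pair $(X,T)$ is therefore uniform under $H$. If $|j|>m\ge|X|$, then $w(X-j)\le w(m-|X|)$, and so

$$|f(X)-T-D_m|\le2r_m\,w(m-|X|),\qquad m\ge|X|. \tag{7}$$

Thus, when the inner loop ends, $D_m$ has the sign of $f(X)-T$.

Let $M$ and $J$ be the first and last values of $m$ in a trial. If $M\le m<J$, then $|X|\le m$, and (7) gives $|f(X)-T|\le4r_mw(m-|X|)$. The area of this strip is at most

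$$8r_m\int_{-m}^mw(m-|x|)\,dx\le8cr_m.$$

Hence, for every integer $m\ge0$,

$$P(J>m)\le P(M>m)+8P(|I|>m).$$

It follows that $J<\infty$ almost surely, so the generator is an exact rejection method. It also follows that

$$E(J^k)\le E\big((|I|+|Y|+1)^k\big)+8E(|I|^k).$$

By Lemma 1 and the inequality $s>k+1$, the right side is bounded in terms of $a$, $k$ and a bound on $\mu_k$.

A trial reads $f(j)$ only for $|j|\le J$, and the number $N$ of trials has mean $cn$. For every $\alpha\ge0$,

$$\max_{i\le N}J_i\le\alpha+\Big(\sum_{i\le N}J_i^k1_{[J_i>\alpha]}\Big)^{1/k}.$$

By Jensen's inequality and Wald's equation, the expected global cost is at most

$$1+2\alpha+2\Big(cn\,E\big(J^k1_{[J>\alpha]}\big)\Big)^{1/k}.$$

The choice $\alpha=0$ gives the uniform bound. Dividing by $n^{1/k}$ and letting first $n$ and then $\alpha$ tend to infinity gives the last assertion. ■
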